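\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Num}{\mathcal{N}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wf}{\mathrm{wf}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Zeros of the Transfer Function and the Error of Time--Frequency
Water--Filling for Doubly--Dispersive Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the error of the time--frequency formulas for the white--input rate and the
water--filling capacity, per degree of freedom, of a time--continuous doubly--dispersive
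Gaussian channel. The transfer function is assumed to be analytic, to be stationary on the
time--frequency plane and to have zeros which satisfy a nondegeneracy condition.
Let the spread $\Delta$ tend to zero and the signal--to--noise ratio $\rho$ to infinity.
Then both errors vanish if and only if $\Delta\log\rho\to0$. In this range the white--input
error is asymptotic to a sum over the zeros of the transfer function, each of which
contributes the remainder in Stirling's formula. A similar formula holds for water--filling
when $\rho\Delta$ is bounded below. As $\rho\Delta\to\infty$ within the range, every zero
costs half a degree of freedom. For Rayleigh fading with any scattering function of finite
second moments we also prove that the white--input error is at most $Ks\log(1+\rho s)$ for
all $\rho$. Here $s$ is the normalized rms spread and $K$ is an absolute constant.
\end{abstract}

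\section{Introduction}
The capacity of a time--invariant Gaussian channel is obtained by water--filling on its
frequency response \cite{gallager}. For a channel which is dispersive in both time and
frequency it is natural to use the time--varying transfer function $\sigma(x,\omega)$ in the
same way, and to integrate over the time--frequency plane \cite{barbarossa}. This treats the
values of a symbol as if they were eigenvalues. The same step underlies the usual diagonal
model of underspread fading channels \cite{durisi10}.

Jung \cite{jung} posed the justification of this step as a Szeg\"o problem for
pseudo--differential operators, and asked whether the rule still describes the capacity when
fading is fast. Farrell and Strohmer \cite{farrell} estimated eigenvalues and mutual
information by samples of the symbol. Hammerich \cite{hammerich} proved that water--filling
gives the leading term when the spread $\Delta$ tends to zero at bounded signal--to--noise
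ratio $\rho$. Bounds which treat the failure of diagonalization as noise are effective for
$\rho\ll1/\Delta$ \cite{durisi12}. These results neither identify the error of the rule nor
locate the point at which it breaks down.

At high SNR the problem concerns the determinant of a non--self--adjoint operator. Leading
terms of regularized determinants appear in the theory of probabilistic Weyl laws
\cite{hager,vogel,noel}. It is also known that a suitably oriented zero of an analytic symbol
carries an exponentially accurate null vector \cite{dsz}. Exponentially small singular values
have been analyzed for bidiagonal matrices \cite{basak} and for $\bar\partial$--operators
\cite{hitrik}, and high--SNR offsets of bidiagonal random channels have been computed from
Lyapunov exponents \cite{levy}. To find the error of water--filling one needs a second term,
uniformly through the transition at $\rho\approx1/\Delta$ and up to exponentially large
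$\rho$. For fading channels one must also admit unbounded symbols whose zeros are arbitrarily
close to being degenerate.

\subsection{Main Results}
We consider analytic transfer functions which are stationary on the plane, under conditions
(A1) and (A2) below. Rates are taken per degree of freedom, in the limit of large duration and
bandwidth. Let $I$ be the rate of a white Gaussian input and $I_0$ its time--frequency
approximation. Suppose that the transfer function has a positive density $s$ of nondegenerate
zeros. Theorem~\ref{thm:main} states that
\begin{equation}
  I_0-I\ \sim\ s\cdot\Big\langle\,\mu\Big(\frac1{\rho|j|}\Big)\Big\rangle_{\rm zeros},
  \qquad
  \mu(x):=\log\Gamma(x)-(x-\tfrac12)\log x+x-\tfrac12\log2\pi,
  \label{eq:intro}
\end{equation}
as $\Delta\to0$ and $\rho\to\infty$ with $\Delta\log\rho\to0$. The average is over the zeros,
and $\pi j$ is the Jacobian of the transfer function at the zero. If in addition
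$\rho\Delta\to\infty$, the loss is asymptotic to $\frac s2\log(\rho\Delta)$, with or without
water--filling. This loss is present under optimal joint decoding.

The range is exact. If $\Delta\log\rho$ stays away from zero, so does the error. Hence the
limits $\Delta\to0$ and $\rho\to\infty$ do not commute for any channel in this class.

For Rayleigh fading with uncorrelated delay and Doppler, $s$ is $2\pi$ times the product of
the rms spreads. Theorem~\ref{thm:ray} bounds $I_0-I$ by $Ks\log(1+\rho s)$, with no
analyticity and no restriction on $s$ or $\rho$. By \eqref{eq:intro} this order is attained.

The model and the precise statements are given in Section~\ref{sec:model}.
Section~\ref{sec:trace} proves the asymptotic formulas and Section~\ref{sec:ray} the uniform
bound.

\section{System Model and Problem Statement}
\label{sec:model}
Points of the time--frequency plane are written $X=(x,\omega)$ and delay--Doppler shifts
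$z=(\tau,\nu)$. For $0<\Delta\le1$ we use the Weyl correspondence
\[
  (\Op(a)u)(x)=\iint e^{2\pi i(x-x')\omega}\,
  a\big(\sqrt\Delta\,\tfrac{x+x'}2,\sqrt\Delta\,\omega\big)\,u(x')\,dx'd\omega .
\]
At $\Delta=1$ the symbol $e_z(X)=e^{2\pi i(\nu x-\tau\omega)}$ gives the unitary
time--frequency shift $U_z$. Logarithms are natural. Expectations and norms
$\|b\|_p=(\E|b|^p)^{1/p}$ of stationary fields refer to $X=0$. Positive constants $c$ and $K$
may change from line to line and never depend on $\Delta$ or $\rho$.

\subsection{System Model}
The channel maps $u\in L_2(\R)$ to $Hu$ plus white Gaussian noise of unit spectral density,
where $H=\Op(\sigma)$. The product of its delay and Doppler spreads is proportional to
$\Delta$. Its correlation operator is $L=H^*H$. The symbol $\sigma$ is a fixed stationary
random field on $\R^2$. We put
\[
  y=|\sigma|^2,\qquad J=\Im(\bar\sigma_x\sigma_\omega),\qquad j=\Delta J/\pi ,
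\]
so that $J$ is the Jacobian of $\sigma:\R^2\to\C$. We make two assumptions.
\begin{itemize}
\item[(A1)] For some $r_0>0$, almost surely $\sigma$ is holomorphic near the tube
$\{|\Im X|\le r_0\}\subset\C^2$, and
\[
  M(X):=1+\max\{|\sigma(X+W)|:\ |\Re W|\le1,\ |\Im W|\le r_0\}
\]
has finite moments of all orders.
\item[(A2)] For every $p$ there is $K_p$ such that $\E[M^p;\,y\le\lambda]\le K_p\lambda$ for
all $\lambda>0$.
\end{itemize}
Cauchy's estimates and a dyadic summation give
\begin{equation}
  |\partial^\alpha\sigma|\le K_\alpha M,\qquad
  \E\big[M^p(1+y/\lambda)^{-2}\big]\le K_p'\lambda .
  \label{eq:ball}
\end{equation}
For $A\subset\R\setminus\{0\}$ let $n(A)$ be the expected number of zeros of $\sigma$ in the
unit square at which $J\in A$. This measure is finite by Lemma~\ref{lem:zeros}. We write $|n|$
for its mass and $n_\pm$ for the masses of the two half--lines. The number of zeros per degree
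of freedom is $s=\Delta|n|$.

\emph{Deterministic channels.} Let $\sigma$ be analytic and doubly periodic, with $J\ne0$ at
its zeros. A uniform random translation makes it stationary, and (A1), (A2) hold. More
generally, a finite multipath channel $\sigma=\sum_ph_pe_{z_p}$ is stationary under Haar
measure on the closure of its translates, which is a torus. Here (A2) holds if $0$ is a
regular value of $\sigma(0)$ as a function on that torus.

\emph{Rayleigh fading.} Let $S$ be a probability measure on $\R^2$, the scattering function.
The wide--sense stationary uncorrelated scattering channel has
$\sigma=\int e_z\,\xi(dz)$, where $\xi$ is circular Gaussian white noise of intensity $S$. If
$S$ has an exponential moment then (A1) holds. So does (A2), because $\sigma$ is the sum of
$\sigma(0)$ times its covariance function and a field independent of $\sigma(0)$. This
includes all compactly supported $S$, and an exponential delay profile with the Jakes
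spectrum.

As in \cite{gallager,jung}, we consider independent uses of the channel on growing signal
spaces. These are the ranges of finite--rank orthogonal projections $P$ such that
\begin{equation}
  \|(1-P)U_zP\|_{\HS}^2=o(\tr P)\qquad\text{for every }z .
  \label{eq:folner}
\end{equation}
An example is the span of $e^{2\pi ikx/\alpha}1_{[0,\alpha]}(x)$, $0\le k<\alpha W$, as the
duration $\alpha$ and the bandwidth $W$ tend to infinity. This limit is always taken first.
Let $\rho$ be the average energy per dimension. With the channel known at the receiver, a
white Gaussian input has the rate
\[
  I(\rho)=\lim\frac{\E\tr\log(1+\rho PLP)}{\tr P}.
\]
With the channel known at both ends, the capacity is given by water--filling. We use its dual
form
\begin{equation}
  C(\rho)=\lim\ \min_{B>0}\Big[\frac{\E\tr g(B\,PLP)}{\tr P}+\frac\rho B\Big],
  \qquad g(x)=\big(\log x-1+\tfrac1x\big)1_{[1,\infty)}(x),
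  \label{eq:cap}
\end{equation}
which follows from $\max_{p\ge0}[\log(1+p\lambda)-p/B]=g(B\lambda)$. The minimizer is the
water level. In the deterministic examples the randomization does not affect these limits.
Indeed, a translation changes $P$ negligibly by \eqref{eq:folner}, and the translates of $H$
are precompact in operator norm.

\subsection{Problem Statement}
The time--frequency rule replaces the eigenvalues of $L$ by the values of $y$. It predicts
\[
  I_0(\rho)=\E\log(1+\rho y),\qquad C_0(\rho)=\min_{B>0}\big[\E g(By)+\rho/B\big].
\]
We want to find $I_0-I$ and $C_0-C$. Besides $\mu$ from \eqref{eq:intro}, the answer involves
\begin{equation}
  \mu_{\wf}(x)=\log\frac{m!}{\sqrt{2\pi}}-(m+\tfrac12)(1+\log x)
  +x\Big(2-\gamma-\log x+\sum_{k=1}^m\frac1k\Big),\qquad m=\lfloor x\rfloor,
  \label{eq:muwf}
\end{equation}
where $\gamma$ is Euler's constant. Both functions are continuous and vanish at infinity. As
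$x\to0$, each equals $\frac12\log(1/x)$ plus a constant plus $o(1)$.

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $|n|>0$. Let $\Delta\to0$ and $\rho\to\infty$.
\begin{itemize}
\item[(a)] If $\Delta\log\rho\to0$, then $C_0-C\to0$ and
\[
  I_0-I=(1+o(1))\,\Delta\int\mu\Big(\frac{\pi}{\rho\Delta|J|}\Big)\,n(dJ)\ \longrightarrow\ 0 .
\]
\item[(b)] If $\Delta\log\rho\to0$ and $\rho\Delta$ is bounded away from zero, then
\[
  C_0-C=\Delta\int\mu_{\wf}\Big(\frac{\pi}{\rho\Delta|J|}\Big)\,n(dJ)
  +o\big(\Delta\log(2+\rho\Delta)\big).
\]
If moreover $\rho\Delta\to\infty$, both $I_0-I$ and $C_0-C$ are asymptotic to
$\frac s2\log(\rho\Delta)$.
\item[(c)] If $\Delta\log\rho\ge u>0$, then $I_0-I$ and $C_0-C$ are at least
$c\min(u,1)-o(1)$, where $c>0$ depends only on the law of $\sigma$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:ray}
Consider Rayleigh fading where $S$ has an exponential moment and a nonsingular covariance
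matrix $\Sigma$. Then $s=2\pi\Delta\sqrt{\det\Sigma}$, and in the regime of
Theorem~\ref{thm:main}(a)
\[
  I_0-I\sim s\,\Psi(\rho s),\qquad \Psi(x)=\int_0^\infty\mu\Big(\frac1{xv}\Big)\,ve^{-v}\,dv .
\]
Here $\Psi(x)\sim x/6$ as $x\to0$, and
$\Psi(x)=\frac12\big(\log\frac x{2\pi}+1-\gamma\big)+o(1)$ as $x\to\infty$.
\end{corollary}

Thus the leading error depends on the scattering function only through $s$. The next
statement involves no small parameter, so we absorb $\Delta$ into $S$.

\begin{theorem}\label{thm:ray}
There is an absolute constant $K$ with the following property. For Rayleigh fading with
$\Delta=1$ and any $S$ with finite covariance matrix $\Sigma$, put
$s=2\pi\sqrt{\det\Sigma}$. Then
\[
  0\le I_0(\rho)-I(\rho)\le K\,s\log(1+\rho s)\qquad\text{for all }\rho>0 .
\]
\end{theorem}

An exact symbol formula for time--periodic channels is stated in \cite{jung}, and one may ask
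how it relates to Theorem~\ref{thm:main}. It assumes a self--adjoint operator with a bounded
kernel $k$ and a real Kohn--Nirenberg symbol. These conditions give
$k(x,x-\tau)=k(x+\tau,x)$. For period one, the $m$-th Fourier coefficient of $k(x,x-\tau)$ in
$x$ is then annihilated by $1-e^{2\pi im\tau}$, so the operator is time--invariant. The
alternative mentioned in \cite{jung} is the Weyl symbol of $L$. We return to it at the end of
Section~\ref{sec:trace}.

\section{Asymptotic Trace Formulas}
\label{sec:trace}
Near a zero, $H$ resembles an annihilation or a creation operator, according to the sign of
$J$. The eigenvalues of the corresponding model for $L$ are $0,|j|,2|j|,\dots$ or
$|j|,2|j|,\dots$, whereas $y$ is locally uniformly distributed. Averaging the two cases
replaces an integral by its trapezoidal sum, and for the logarithm the difference is $\mu$.

We make this precise in four steps. We first remove the projections $P$, and then convert
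averages over deep fades into sums over zeros. Next we approximate $e^{-tL}$ for
$t=O(1/\Delta)$. Finally we construct approximate null vectors, which control larger $t$.

\subsection{Stability of Finite Sections}
Let $\mathcal A$ be the class of smooth fields of the form $b(X)=b_0(\sigma(X+\cdot))$ whose
derivatives of all orders have all moments. By the Sobolev inequality and the Borel--Cantelli
lemma, almost surely each derivative is $O((1+|X|)^\eta)$ for every $\eta>0$. Hence the Weyl
calculus \cite[Ch.~2]{folland} applies on the Schwartz space. We have
$\Op(a)\Op(b)=\Op(a\#b)$, where
\begin{equation}
  a\#b=ab+\frac{i\Delta}{4\pi}\{a,b\}
  -\frac{\Delta^2}{32\pi^2}\big(a_{xx}b_{\omega\omega}-2a_{x\omega}b_{x\omega}
  +a_{\omega\omega}b_{xx}\big)+\cdots
  \label{eq:moyal}
\end{equation}
and $\{a,b\}=a_xb_\omega-a_\omega b_x$. The Taylor remainder of order $m$ is $\Delta^m$ times
a bounded combination of products $\partial^\alpha a\,\#\,\partial^{\alpha'}b$ with
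$|\alpha|=|\alpha'|=m$, taken with parameter $\theta\Delta$ and integrated over
$0\le\theta\le1$. Put $[Y,Z]=Y_1Z_2-Y_2Z_1$. In the oscillatory integral
\[
  a\#b(X)=4\iint e^{4\pi i[Y,Z]}a(X+\sqrt\Delta Y)\,b(X+\sqrt\Delta Z)\,dYdZ
\]
we integrate by parts four times in each variable. Stationarity and H\"older's inequality then
give
\begin{equation}
  \|a\#b\|_p\le K\sum_{|\alpha|,|\alpha'|\le4}\Delta^{(|\alpha|+|\alpha'|)/2}
  \|\partial^\alpha a\|_{2p}\|\partial^{\alpha'}b\|_{2p}.
  \label{eq:holder}
\end{equation}
In particular $\mathcal A$ is closed under $\#$.

Let $\varphi(x)=2^{1/4}e^{-\pi x^2}$ and $\varphi_Y=U_Y\varphi$. Then
$u=\int\langle\varphi_Y,u\rangle\varphi_Y\,dY$ and
\begin{equation}
  |\langle\varphi_Y,\Op(b)\varphi_Z\rangle|
  =2\Big|\int b\big(\sqrt\Delta(\tfrac{Y+Z}2+X)\big)\,
  e^{-2\pi|X|^2+2\pi i[Y-Z,X]}\,dX\Big| .
  \label{eq:coherent}
\end{equation}
Integrating by parts four times at $Z=0$, and then integrating over $Y$, we get
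\begin{equation}
  \E\|\Op(b)\varphi\|\le K\sum_{|\alpha|\le4}\Delta^{|\alpha|/2}\|\partial^\alpha b\|_1,
  \qquad \E\langle\varphi,\Op(b)\varphi\rangle=\E b .
  \label{eq:l1}
\end{equation}
If $m_b$ is the spectral measure of the field $b(\sqrt\Delta\,\cdot)$, then also
\begin{equation}
  \E|\langle v,\Op(b)u\rangle|^2=\int|\langle v,U_zu\rangle|^2m_b(dz),
  \qquad \E\|\Op(b)u\|^2=\|b\|_2^2\|u\|^2 .
  \label{eq:l2}
\end{equation}

Let $\Num$ be the number operator, whose eigenfunctions are the Hermite functions $\psi_m$.
The symbols of $L$ and of $[L,\Num]$ are $O(1+|X|^2)$ together with all derivatives. By
Nelson's commutator theorem \cite[Thm.~X.37]{reed}, $L$ is essentially self--adjoint on the
Schwartz space, and so is $HH^*$. By \eqref{eq:l2}, each fixed $u\in L_2$ lies almost surely
in the domain of the closure.

Call a random operator $A$ covariant if translating $\sigma$ by $\sqrt\Delta\,Y$ changes it to
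$U_Y^*AU_Y$. If $A$ is also uniformly bounded, $\E A$ commutes with every $U_Y$ and is
therefore a scalar $\T(A)$. A translation by $-Y$ in
\[
  \T(AA')=\int\E\,\langle\varphi,A\varphi_Y\rangle\langle\varphi_Y,A'\varphi\rangle\,dY
\]
shows that $\T(AA')=\T(A'A)$. The polar decomposition of $H$ is covariant. Hence $H^*H$ and
$HH^*$ have the same distribution function
\[
  N(\lambda):=\T\big(1_{[0,\lambda]}(L)\big).
\]

\begin{lemma}\label{lem:sections}
The limits $I$ and $C$ exist, and
\[
  I(\rho)=\int\log(1+\rho\lambda)\,dN,\qquad
  C(\rho)=\min_{B>0}\Big[\int g(B\lambda)\,dN+\frac\rho B\Big].
\]
\end{lemma}
\begin{proof}
As in \cite{jung}, we use the inequality of Laptev and Safarov \cite{laptev}. Let $f'$ be
Lipschitz, and let $u=Pu$ be a unit eigenvector of $PLP$ with eigenvalue $\lambda$. Taylor's
formula at $\lambda$ gives
\[
  |\langle u,f(L)u\rangle-f(\lambda)|\le\tfrac12\|f''\|_\infty\|(1-P)Lu\|^2 .
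\]
We sum over an eigenbasis. By \eqref{eq:l2}, \eqref{eq:folner} and dominated convergence,
$\E\|(1-P)LP\|_{\HS}^2=o(\tr P)$. Thus $\E\tr f(PLP)/\tr P\to\int f\,dN$. This applies to
$\log(1+\rho\lambda)$ and to $g(B\lambda)$. The bracket in \eqref{eq:cap} is convex in $1/B$,
and its limit tends to infinity as $B\to0$ or $B\to\infty$. So the minima converge as well.
\end{proof}

\subsection{Deep Fades and Zeros}
We need the following form of the Kac--Rice formula.

\begin{lemma}\label{lem:zeros}
For every $p\ge0$ we have $\int(|J|^{-1}+|J|^p)\,n(dJ)<\infty$. Let $F_t$ be continuous on
$[0,\infty)\times\R$ with $|F_t(u,J)|\le K(1+|J|)^p(1+u)^{-2}$, and let $F_t\to F$ locally
uniformly as $t\to\infty$. Then
\begin{equation}
  t\,\E\big[|J|F_t(ty,J)\big]\longrightarrow\pi\iint F(u,J)\,du\,n(dJ).
  \label{eq:rice}
\end{equation}
\end{lemma}
\begin{proof}
Choose a continuous cutoff $w=w_A(J,M)\in[0,1]$, increasing in $A$. It equals one if
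$|J|\ge1/A$ and $M\le A$, and zero if $|J|\le1/(2A)$ or $M\ge2A$. Since $|J|\le KM^2$,
inserting $w$ changes the left side by $O(1/A)$, uniformly in $t$, by \eqref{eq:ball}.

Let $\chi\ge0$ be continuous, compactly supported and of integral one. By stationarity and the
area formula, the left side with $w$ inserted equals
\[
  \int_\C\E\sum_{X:\ \sigma(X)=v/\sqrt t}\chi(X)\,w(X)\,F_t(|v|^2,J(X))\ d^2v .
\]
By the inverse function theorem, the contributing points are separated by a distance that
depends only on $A$ and $r_0$. By the same theorem the sum converges, as $t\to\infty$, to the
corresponding sum over the zeros. Dominated convergence gives the right side of
\eqref{eq:rice} with each zero weighted by $w$.

Now let $A\to\infty$. For $F=(1+|J|)^p(1+u)^{-2}$ and for
$F=\min(R,|J|^{-1})(1+u)^{-2}$, the left side is bounded by \eqref{eq:ball}, uniformly in $R$.
Monotone convergence proves the first claim. Dominated convergence then proves
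\eqref{eq:rice}.
\end{proof}

\subsection{Symbol Calculus for the Heat Operator}
At each point we use Mehler's formula for the affine symbol tangent to $\sigma$. Heat
parametrices near double characteristics go back to \cite{menikoff}. The estimate below needs
no lower bound on $|J|$. Put $\vartheta(v)=\frac2v\tanh\frac v2$. This function is even, has
bounded derivatives, and satisfies $(1+|v|)^{-1}\le\vartheta\le1$ and $1-\vartheta\le v^2/12$.

\begin{lemma}\label{lem:mehler}
For every $A$ there is $K_A$ such that, for $0<t\le A/\Delta$,
\[
  \big|\T(e^{-tL})-\E\,e^{-ty\,\vartheta(tj)}\big|\le K_A\,\Delta^2\min(t,\sqrt t\,).
\]
\end{lemma}
\begin{proof}
Let $k=k_t(y,j)=(1+\tanh\frac{tj}2)\,e^{-ty\vartheta(tj)}$. Then $k_0=1$, and differentiation
shows that
\begin{equation}
  \partial_tk+(y-\tfrac j2)k-\tfrac{j^2}4\,(yk_{yy}+k_y)=0 .
  \label{eq:ode}
\end{equation}
We insert the fields $y$ and $j$ and estimate the defect
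$\eta_t=\partial_tk+(\bar\sigma\#\sigma)\#k$. Put $\varepsilon=(1+t)^{-1/2}$, so that
$\Delta\le(A+1)\varepsilon^2$. We claim that
\begin{equation}
  \|\partial^\alpha\eta_t\|_1\le K_{\alpha,A}\,\Delta^2\varepsilon^{1-|\alpha|}.
  \label{eq:defect}
\end{equation}

Write $b\prec\delta$ if for all $\alpha$ and $m$ there are $K$ and $p$, independent of $t$ and
$\Delta$, with
\[
  |\partial^\alpha b|\le K\delta\,\varepsilon^{-|\alpha|}M^p(1+y/\varepsilon^2)^{-m}.
\]
By \eqref{eq:ball} this implies
$\|\partial^\alpha b\|_q\le K\delta\varepsilon^{2/q-|\alpha|}$ for $q=1,2$. Multiplication by
a derivative of $\sigma$ or $\bar\sigma$ preserves the relation. Multiplication by $\sigma$ or
$\bar\sigma$ itself improves $\delta$ to $\varepsilon\delta$. We have
$|\partial^\alpha(tj)|\le KM^2$ and
$|\partial^\alpha(ty)|\le K\varepsilon^{-|\alpha|}M^2(1+ty)$. The properties of $\vartheta$
therefore give
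\[
  \partial_y^l\partial_j^{l'}k\prec\varepsilon^{-2l-2l'}.
\]

By \eqref{eq:moyal} and \eqref{eq:holder},
\begin{equation}
  \bar\sigma\#\sigma=y-\tfrac j2+\Delta^2\ell_2,
  \label{eq:ell}
\end{equation}
where all moments of all derivatives of $\ell_2$ are bounded uniformly in $\Delta$. The term
$\Delta^2\ell_2\#k$ satisfies \eqref{eq:defect}, by \eqref{eq:holder} and
$\|\partial^\alpha k\|_2\le K\varepsilon^{1-|\alpha|}$.

Expand $(y-\frac j2)\#k$ through order three. By \eqref{eq:holder}, the $\alpha$-th derivative
of the remainder has $L_1$ norm at most $K\Delta^4\varepsilon^{-3-|\alpha|}$, which is within
\eqref{eq:defect}. The terms of positive order are as follows.
\begin{itemize}
\item In first order, $\Delta\{y,k\}=\Delta k_j\{y,j\}\prec\Delta^2/\varepsilon$, because each
term of $\nabla y$ contains $\sigma$ or $\bar\sigma$. Also
$\Delta\{j,k\}\prec\Delta^2/\varepsilon$.
\item In third order, all terms are $\prec\Delta^3\varepsilon^{-3}$, and hence
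$\prec\Delta^2/\varepsilon$.
\item In second order, $j/2$ contributes a term $\prec\Delta^3\varepsilon^{-2}$. For the
contribution of $y$ we use, with $a,b\in\{x,\omega\}$,
\[
  \partial_a\partial_bk-k_{yy}y_ay_b-k_yy_{ab}\prec\varepsilon^{-1},\qquad
  y_{ab}=2\Re(\bar\sigma_a\sigma_b)+2\Re(\bar\sigma\sigma_{ab}).
\]
The last summand gains a factor $\varepsilon$. So, up to a term
$\prec\Delta^2/\varepsilon$, we may discard all derivatives of $j$ and all second derivatives
of $\sigma$. What remains is the expression for an affine $\sigma$, which by
\eqref{eq:moyal} is $-\frac{j^2}4(yk_{yy}+k_y)$.
\end{itemize}
Together with \eqref{eq:ode} this proves \eqref{eq:defect}.

The vector $v(t)=\Op(k_t)\varphi$ solves $v'+Lv=\Op(\eta_t)\varphi$ with $v(0)=\varphi$.
Duhamel's formula and \eqref{eq:l1} give
\[
  |\T(e^{-tL})-\E k_t|\le\int_0^t\E\|\Op(\eta_{t'})\varphi\|\,dt'
  \le K_A\Delta^2\int_0^t\frac{dt'}{\sqrt{1+t'}} .
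\]
Replacing $H$ by $H^*$ changes the sign of $j$ and leaves $\T(e^{-tL})$ unchanged. Averaging
the two estimates removes the term $\tanh\frac{tj}2$.
\end{proof}

\subsection{Exponentially Small Eigenvalues}
For a single zero of a bounded analytic symbol, approximate null vectors are known
\cite{dsz}. We need uniform constants and symbols that may grow, so we give a direct
construction.

\begin{lemma}\label{lem:small}
For every $\eta>0$ there is $c>0$ such that, for all small $\Delta$,
\[
  N(e^{-c/\Delta})\ge\Delta\big(\max(n_+,n_-)-\eta\big).
\]
\end{lemma}
\begin{proof}
Since $H$ and $H^*$ have the same $N$, it suffices to treat $n_+$. Call a zero $X_0$
\emph{regular} if $J(X_0)\ge1/A$ and $M(X)\le A(1+|X-X_0|)$ for all $X$. Almost surely every
zero with $J>0$ is regular for large $A$. Fix $A$ so that the regular zeros have intensity at
least $n_+-\eta/2$. Constants below depend only on $A$ and $r_0$. We construct for each
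regular zero a unit vector $u$ with
\begin{equation}
  \|Hu\|\le e^{-c/\Delta},\qquad
  |\langle\varphi_Y,u\rangle|\le Ke^{-c|Y-X_0/\sqrt\Delta|^2}.
  \label{eq:quasi}
\end{equation}

\emph{Normalization.} Translate $X_0$ to the origin, apply a bounded linear map of determinant
one, and divide by $\sqrt{J(X_0)}$. We may then assume that $\sigma=x+i\omega+q$ with
$q=O(|X|^2)$. The changes of variables are implemented by unitary operators
\cite[Ch.~4]{folland} which map Gaussians to Gaussians. They affect only the constants in
\eqref{eq:quasi}, and those in $A$ and $r_0$. We have
$\Op(x+i\omega)=\sqrt{\Delta/\pi}\,\mathbf a$, where $\mathbf a\psi_m=\sqrt m\,\psi_{m-1}$.

\emph{An exact local solution.} Let $\chi$ be a smooth radial cutoff on a small scale $r$,
equal to one for $|X|\le r$ and to zero for $|X|\ge2r$. Let $R_\theta$ be the rotation
oriented so that $\Op(b\circ R_\theta)=e^{i\theta\Num}\Op(b)e^{-i\theta\Num}$. The symbol
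$b_\theta=\chi\cdot(q\circ R_\theta)$ is holomorphic in $\theta$ for $|\Im\theta|<2$. Since
$\chi$ is radial,
\[
  \langle\psi_m,\Op(b_\theta)\psi_l\rangle
  =e^{i\theta(m-l)}\langle\psi_m,\Op(\chi q)\psi_l\rangle
\]
holds for real $\theta$, and therefore for $\theta=-i$. Thus
\begin{equation}
  \Op(\chi q)\,e^{-\Num}=e^{-\Num}\Op(b_{-i}),\qquad
  \mathbf a\,e^{-\Num}=e^{-1}e^{-\Num}\mathbf a .
  \label{eq:intertwine}
\end{equation}
Write $b_{-i}=xb'+\omega b''$, where the derivatives of order $m$ of $b'$ and $b''$ are
$O(r^{1-m})$. For $\Delta\le r^2$, the Calder\'on--Vaillancourt theorem bounds the norms of
$\Op(b')$ and $\Op(b'')$ by $Kr$. By \eqref{eq:moyal} it also gives
$\|\Op(xb')-\Op(b')\Op(x)\|\le K\Delta$, and likewise for $\omega b''$. Put
$\|v\|_+=\|(\Num+1)^{1/2}v\|$ and $V=e\sqrt{\pi/\Delta}\,\Op(b_{-i})$. Then
$\|Vv\|\le Kr\|v\|_+$.

The operator $T\psi_m=\psi_{m+1}/\sqrt{m+1}$ satisfies $\mathbf aT=1$ and
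$\|Tv\|_+\le\sqrt2\|v\|$. Fix $r$ so small that $TV$ has norm at most $\frac12$ with respect
to $\|\cdot\|_+$. Then $v=(1+TV)^{-1}\psi_0$ satisfies $(\mathbf a+V)v=0$,
$\langle\psi_0,v\rangle=1$ and $\|v\|\le2$. By \eqref{eq:intertwine}, $u=e^{-\Num}v$ satisfies
\[
  \Op(x+i\omega+\chi q)\,u=0,\qquad \|u\|\ge1,\qquad
  |\langle\varphi_Z,u\rangle|\le2\|e^{-\Num}\varphi_Z\|\le2e^{-|Z|^2}.
\]

\emph{The error.} We expand $u$ in the states $\varphi_Z$ and estimate
$\langle\varphi_Y,Hu\rangle$. Put $R=r/(2\sqrt\Delta)$.

For $|Y|\le R$ we use $Hu=\Op((1-\chi)q)u$. The states with $|Z|>R$ have exponentially small
weight. For $|Z|\le R$, the integrand in \eqref{eq:coherent} vanishes on $|X|\le R$. Since $q$
grows at most linearly, $|\langle\varphi_Y,Hu\rangle|\le Ke^{-c/\Delta}$.

For $|Y|>R$ we apply \eqref{eq:coherent} to $\sigma$ itself. Shift the contour by an imaginary
vector of length $d=\min(|Y-Z|/2,\,r_0/\sqrt\Delta)$, in the direction in which the
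oscillating factor decays. This gives
\[
  |\langle\varphi_Y,H\varphi_Z\rangle|\le K(1+|Y|+|Z|)\,e^{-\pi d|Y-Z|}.
\]
Either $|Z|$ or $|Y-Z|$ is at least $|Y|/2$. Hence
$|\langle\varphi_Y,Hu\rangle|\le Ke^{-c|Y|/\sqrt\Delta}$. Integrating over $Y$ and normalizing
$u$ proves \eqref{eq:quasi}.

\emph{Counting.} Regular zeros are uniformly separated. By \eqref{eq:quasi} and Schur's test,
the Gram matrix of their vectors has norm $1+o(1)$ as $\Delta\to0$. Let $Q$ be the spectral
projection of $L$ on $[0,e^{-c/\Delta}]$. Then $\|(1-Q)u\|^2\le e^{-c/\Delta}$ for each of
these vectors. For $R'>1$ put
\[
  \Pi=\int_{|Y|\le R'/\sqrt\Delta}\langle\varphi_Y,\cdot\rangle\varphi_Y\,dY,
  \qquad 0\le\Pi\le1 .
\]
For regular zeros with $|X_0|\le R'-1$ we have $\langle u,Q\Pi Qu\rangle\ge1-o(1)$. So
$\tr Q\Pi Q$ is at least $1-o(1)$ times their number, uniformly in $R'$ and in the
realization. On the other hand $\E\tr Q\Pi Q=N(e^{-c/\Delta})\,\pi R'^2/\Delta$. Letting
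$R'\to\infty$ finishes the proof.
\end{proof}

\subsection{From the Heat Trace to the Rates}
The function $\beta(v)=\frac12\coth\frac v2-\frac1v$ increases from $0$ to $\frac12$ on
$(0,\infty)$ and is comparable to $\min(v,1)$. Define
\[
  D(t)=\T(e^{-tL})-\E e^{-ty},\qquad
  D_*(t)=\Delta\int\beta(t\Delta|J|/\pi)\,n(dJ).
\]
If $|n|>0$, then $D_*(t)$ is comparable to $\Delta\min(1,t\Delta)$.

\begin{lemma}\label{lem:heat}
For all $t,\lambda>0$,
\begin{equation}
  |D(t)|\le K\Delta\min(1,t\Delta),\qquad D(t)\ge-K/t,\qquad N(\lambda)\le K(\lambda+\Delta).
  \label{eq:apriori}
\end{equation}
If $|n|>0$, then $D(t)/D_*(t)\to1$ whenever $\Delta\to0$, $t\to\infty$ and
$\Delta\log t\to0$. In that case there is also $c>0$ such that $D(t)\ge c\Delta$ for small
$\Delta$ and $1/(c\Delta)\le t\le e^{c/\Delta}$.
\end{lemma}
\begin{proof}
Put $\kappa=t\Delta$ and suppose first that $\kappa\le A$. Lemma~\ref{lem:mehler} gives
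\[
  \frac{D(t)}{\Delta\kappa}=t\,\E\big[|J|F^\kappa(ty,J)\big]+O\big(\min(1,t^{-1/2})\big),
  \qquad
  F^\kappa(u,J)=\frac{e^{-u\vartheta(\kappa J/\pi)}-e^{-u}}{\kappa^2|J|}.
\]
The function $F^\kappa(u,J)$ extends continuously to $\kappa=0$ and $J=0$. It is bounded by
$|J|ue^{-u/(1+A|J|)}$. By \eqref{eq:ball} we get the first bound in \eqref{eq:apriori} for
$\kappa\le1$. Also $\E e^{-ty}\le K/t$, which gives the second bound. Both terms of $D$ are
positive, decreasing, and $O(\Delta)$ at $t=1/\Delta$. This gives the first bound for
$\kappa\ge1$. The third follows from $N(\lambda)\le e\,\T(e^{-L/\lambda})$.

For the limit we may pass to a subsequence on which $\kappa$ converges in $[0,\infty]$. Since
$1/\vartheta(v)-1=v\beta(v)$, we have
$\pi\int F^\kappa du=\beta(\kappa|J|/\pi)/\kappa$. If $\kappa$ has a finite limit, the claim
therefore follows from Lemma~\ref{lem:zeros}.

If $\kappa\to\infty$, then $D_*(t)/\Delta\to|n|/2$ and $\E e^{-ty}=o(\Delta)$. For fixed $A$,
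monotonicity and the previous case give
\[
  \T(e^{-tL})\le\T(e^{-AL/\Delta})\le\Delta\big(|n|/2+K/A+o(1)\big).
\]
For fixed $\eta$, Lemma~\ref{lem:small} gives
\begin{equation}
  \T(e^{-tL})\ge\exp(-te^{-c/\Delta})\,\Delta\,(|n|/2-\eta).
  \label{eq:lower}
\end{equation}
The first factor tends to one because $\Delta\log t\to0$. Letting $A\to\infty$ and $\eta\to0$
proves the limit. The last claim follows from \eqref{eq:lower} with $\eta=|n|/4$ and from
$\E e^{-ty}\le K/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{White input.} Frullani's integral and Binet's formula \cite[\S12.31]{ww} read
\begin{equation}
  I_0(\rho)-I(\rho)=\int_0^\infty D(t)\,e^{-t/\rho}\,\frac{dt}t,\qquad
  \mu(x)=\int_0^\infty\beta(v)\,e^{-xv}\,\frac{dv}v .
  \label{eq:binet}
\end{equation}
Replacing $D$ by $D_*$ gives exactly the main term in (a). This term is therefore comparable
to $\Delta\log(1+\rho\Delta)$. Put $t_0=\min(\rho,1/\Delta)^{1/2}$. By \eqref{eq:apriori}, the
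ranges $t\le t_0$ and $t\ge\rho^2$ contribute $O(\Delta^2t_0)$ and
$O(\Delta^2\rho e^{-\rho})$, for $D$ and for $D_*$ alike. Both are negligible. Between these
ranges $D/D_*\to1$ uniformly by Lemma~\ref{lem:heat}. This proves the formula in (a).

For (c), integrate $D\ge c\Delta$ over $1/(c\Delta)\le t\le e^{\min(c,u)/\Delta}$, where
$e^{-t/\rho}\ge e^{-1}$. By \eqref{eq:apriori} all other $t$ together contribute at least
$-K\Delta$. This proves (c) for $I$.

\emph{Water--filling.} The function $f_0(x)=g(x)+1-\log(1+x)$ is continuous and is
$O(x^{-2})$ at infinity. Put
\begin{equation}
  \Lambda_B(f)=\int f(B\lambda)\,dN-\E f(By),\qquad\text{so that}\qquad
  -\Lambda_B(g)=I_0(B)-I(B)-\Lambda_B(f_0).
  \label{eq:split}
\end{equation}
With $\|f\|_w=\sup_x(1+x)^{3/2}|f(x)|$, (A2) and \eqref{eq:apriori} give
\begin{equation}
  |\Lambda_B(f)|\le K(\Delta+1/B)\|f\|_w .
  \label{eq:weighted}
\end{equation}
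Let $B_0$ and $B_1$ be the water levels for $C_0$ and $C$. Inserting each level into the other
minimum shows that
\[
  -\Lambda_{B_0}(g)\le C_0-C\le-\Lambda_{B_1}(g).
\]
The level $B_1$ solves $1-\rho/B_1=\int\min(1,1/(B_1\lambda))\,dN$. Hence $B_1\ge\rho$, and
$B_1/\rho\to1$ by \eqref{eq:apriori}. The same holds for $B_0$. Now \eqref{eq:split} and
\eqref{eq:weighted} give the assertions about $C$ in (a) and (c).

For (b), let $B\sim\rho$ and consider the error of the trapezoidal rule,
\[
  \mathcal R_\delta f=\tfrac12f(0)+\sum_{k\ge1}f(k\delta)-\frac1\delta\int_0^\infty f .
\]
We claim that every continuous $f=O(x^{-2})$ satisfies the Szeg\"o formula
\begin{equation}
  \Lambda_B(f)=\Delta\int\mathcal R_{B\Delta|J|/\pi}f\ n(dJ)+o(\Delta).
  \label{eq:szego}
\end{equation}
For $f=e^{-ux}$ with $u>0$ we have $\mathcal R_\delta f=\beta(u\delta)$, so \eqref{eq:szego}
is Lemma~\ref{lem:heat} at $t=uB$. Both sides are bounded by $K\Delta\|f\|_w$. This follows
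from \eqref{eq:weighted}, from $\int|J|^{-1}dn<\infty$ and from the lower bound on $B\Delta$.
Moreover $f$ is a $\|\cdot\|_w$--limit of combinations of such exponentials. To see this, cut
$f$ off, and then approximate $e^xf$ uniformly by polynomials in $e^{-x}$. This proves
\eqref{eq:szego}.

By \eqref{eq:split}, a zero with $x=\pi/(B\Delta|J|)$ thus contributes
\[
  \mu(x)-\mathcal R_{1/x}f_0
  =\lim_{l\to\infty}\Big[\int_0^{l+1/2}g(v/x)\,dv-\sum_{k=1}^lg(k/x)\Big]=\mu_{\wf}(x).
\]
Both equalities follow from Stirling's formula. The function $\mu_{\wf}$ is uniformly
continuous in $\log x$, so $B$ may be replaced by $\rho$. The last sentence of (b) follows
from the behavior of $\mu$ and $\mu_{\wf}$ at zero and from $\int|\log|J||\,dn<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ray}]
This is the standard count of zeros of a complex Gaussian field, as in \cite{berry}. Since $y$
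is exponentially distributed, \eqref{eq:rice} gives
$n(dJ)=\pi^{-1}|J|\,\Prob(dJ\mid\sigma(0)=0)$. Under this condition, $J$ has the law of
$4\pi^2\sqrt{\det\Sigma}\,\Im(\bar\xi_1\xi_2)$ for independent standard complex Gaussians
$\xi_1,\xi_2$. So $|J|$ is exponential with mean $2\pi^2\sqrt{\det\Sigma}$. It follows that
$|n|=2\pi\sqrt{\det\Sigma}$, and that $v=|j|/s$ has density $ve^{-v}$ under $n/|n|$. The
limits of $\Psi$ follow from $\mu(x)\sim1/(12x)$ at infinity and
$\mu(x)=-\frac12\log(2\pi x)+o(1)$ at zero.
\end{proof}

We add two remarks. First, the breakdown in (c) does not occur without deep fades. If $M$ and
$1/|\sigma|$ are bounded by a constant, then $\Op(1/\sigma)H=1+O(\Delta)$, so that $L\ge c$
for small $\Delta$. Hence $|D(t)|\le\min(K\Delta^2t,e^{-ct})$, and \eqref{eq:binet} gives
$I_0-I\to0$ uniformly in $\rho$.

Second, using the Weyl symbol $\ell=\bar\sigma\#\sigma$ of $L$ in place of $y$ does not give
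the right distribution. Lemmas~\ref{lem:small} and \ref{lem:heat} imply $n_\pm=|n|/2$ and
$N(\Delta^2)\sim s/2$. By \eqref{eq:ell}, $\ell/\Delta=y/\Delta-J/(2\pi)+O(\sqrt\Delta)$
outside an event of probability $O(\Delta^2)$. By (A2), the part $|J|\le\eta$ contributes
$O(\eta\Delta)+o(\Delta)$ to $\Prob(\ell\le\Delta^2)$. Applying \eqref{eq:rice} with
$t=1/\Delta$ to the other part gives $\Prob(\ell\le\Delta^2)\sim\Delta n_+/2=s/4$. So $\ell$
accounts for only half of the lost degrees of freedom.

\section{A Uniform Bound for Rayleigh Fading}
\label{sec:ray}
We now prove Theorem~\ref{thm:ray}. In this section $\Delta=1$ and all constants are absolute.

\subsection{An Approximation by Finitely Many Paths}
For any $S$, the Gaussian integral $HP=\int U_zP\,\xi(dz)$ is well defined, and
$\E\|HP-PHP\|_{\HS}^2=o(\tr P)$. The function $\log(1+\rho x^2)$ is Lipschitz. By Mirsky's
inequality for singular values we may therefore replace $HP$ by the Gaussian matrix $PHP$.

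By Wick's formula, $\E\tr(PH^*PHP)^m/\tr P$ is a sum of $m!$ integrals against
$S^{\otimes m}$. Each integrand is a normalized trace of a product of factors $PU_{\pm z_l}P$,
in which every $z_l$ occurs once with each sign. By \eqref{eq:folner} the inner projections
can be dropped in the limit. What remains is a unimodular continuous function of
$z_1,\dots,z_m$. The limiting moments are thus at most $m!$, so they determine a
distribution. They are also weakly continuous in $S$. Hence $I(\rho)$ exists and is weakly
continuous in $S$.

It therefore suffices to treat
\[
  H=\sum_p\sqrt{c_p}\,\xi_pU_{z_p},\qquad\sum_pc_p=1,
\]
with finitely many independent standard complex Gaussians $\xi_p$. Section~\ref{sec:trace}
applies to this channel. Multiplying $H$ on the left by a shift does not change $L$, so we may
assume $\sum c_pz_p=0$. Then, for real $\theta$,
\begin{equation}
  \sum_pc_p\,\E|\sigma(\theta z_p)-\sigma(0)|^2
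  \le4\pi^2\theta^2\sum_{p,q}c_pc_q[z_p,z_q]^2=2\theta^2s^2 .
  \label{eq:incr}
\end{equation}

\subsection{Symbol Products with a Gaussian Factor}
The norm in the next lemma does not change when the argument of $F$ is dilated. This is what
makes the estimate uniform in the SNR.

\begin{lemma}\label{lem:product}
Let $F:\C\to\C$ be smooth and bounded with bounded derivatives. Put
$\|F\|_*^2=\sup|F|^2+\int_\C|\nabla F|^2$. Then
\[
  \|\sigma\#F(\sigma)-\sigma F(\sigma)\|_2\le Ks\|F\|_* .
\]
\end{lemma}
\begin{proof}
Assume $\|F\|_*=1$. Put $\sigma_0=\sigma(0)$, $\sigma_p=\sigma(-z_p/2)$,
$d_p=\|\sigma_p-\sigma_0\|_2$ and $u_p=F(\sigma_p)-F(\sigma_0)$. By \eqref{eq:incr},
$\sum c_pd_p^2\le s^2/2$. Since $e_z\#b=e_z\,b(\cdot-z/2)$, the quantity to be estimated is
$\sum_p\sqrt{c_p}\,\xi_pu_p$.

We first show that
\begin{equation}
  \E\big[(1+|\sigma_0|^2)|u_p|^2\big]\le Kd_p^2 .
  \label{eq:up}
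\end{equation}
This is clear if $d_p>1$. Otherwise $Z_r=(1-r)\sigma_0+r\sigma_p$ has variance
$1-r(1-r)d_p^2\in[\frac34,1]$ for $0\le r\le1$. Given $Z_r$, the mean of
$(1+|\sigma_0|^2)|\sigma_p-\sigma_0|^2$ is at most $Kd_p^2(1+|Z_r|^4)$. The density of $Z_r$
times $1+|Z_r|^4$ is bounded. So \eqref{eq:up} follows from
$|u_p|^2\le|\sigma_p-\sigma_0|^2\int_0^1|\nabla F(Z_r)|^2dr$.

Now write $\xi_p=\sqrt{c_p}\,\sigma_0+\zeta_p$. The vector $\zeta$ is independent of
$\sigma_0$, and is standard Gaussian on the orthogonal complement $E$ of $(\sqrt{c_p})_p$. By
\eqref{eq:up}, the part $\sigma_0\sum c_pu_p$ has norm at most $Ks$.

The other part is $\zeta\cdot V$, where $V$ is the projection of $(\sqrt{c_p}\,u_p)_p$ onto
$E$. We condition on $\sigma_0$ and use the Gaussian divergence inequality
\cite[\S1.3]{nualart}:
\[
  \E|\zeta\cdot V-\operatorname{div}V|^2\le K\,\E\big(|V|^2+\|\nabla_\zeta V\|_{\HS}^2\big).
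\]
Here $\operatorname{div}V=\sum_l\partial V_l/\partial\bar\zeta_l$ in a real orthonormal basis
of $E$. With $\kappa_p=\E\,\sigma_p\bar\sigma_0$ we have
\[
  \sigma_p=\kappa_p\sigma_0+m_p\cdot\zeta,\qquad
  (m_p)_q=\sqrt{c_q}\,\big(e_{z_q}(-z_p/2)-\kappa_p\big),\qquad m_p\in E .
\]
Moreover $|m_p|\le d_p$, $|1-\kappa_p|\le d_p$ and $\E|\nabla F(\sigma_p)|^2\le1$. The right
side of the divergence inequality is therefore at most $K\sum c_pd_p^2$. Finally
$e_{z_p}(-z_p/2)=1$, so that
\[
  \operatorname{div}V=\sum_pc_p(1-\bar\kappa_p)\,\bar\partial F(\sigma_p).
\]
Its norm is at most $K\sum c_pd_p\le Ks$.
\end{proof}

\subsection{A Differential Equation for the Resolvent}
\begin{proof}[Proof of Theorem~\ref{thm:ray}]
For $\lambda>0$ put $G=(\lambda+H^*H)^{-1}$, $\tilde G=(\lambda+HH^*)^{-1}$ and
$h(\lambda)=\T(G)$. We integrate by parts in the Gaussian variables, as is usual for random
matrices \cite{pastur}. Since $\partial_{\xi_p}(HG)=\sqrt{c_p}\,\lambda\tilde GU_{z_p}G$,
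\[
  1-\lambda h=\E\langle\varphi,H^*HG\varphi\rangle
  =\lambda\sum_pc_p\,\T(U_{z_p}^*\tilde GU_{z_p}G).
\]
Using $\T(G^2)=\T(\tilde G^2)=-h'$, we can write this as
\begin{equation}
  \frac1\lambda-h=-h'-\mathcal E,\qquad
  \mathcal E(\lambda)=\frac12\sum_pc_p\,
  \E\big\|(U_{z_p}^*\tilde GU_{z_p}-G)\varphi\big\|^2 .
  \label{eq:sd}
\end{equation}
Since $y$ is exponential, $h_0=\E(\lambda+y)^{-1}$ solves the same equation with
$\mathcal E=0$. Both $h$ and $h_0$ vanish at infinity. Therefore
\begin{equation}
  h-h_0=\int_\lambda^\infty e^{\lambda-u}\mathcal E(u)\,du,\qquad
  I_0-I=\int_{1/\rho}^\infty(h-h_0)\,d\lambda\ \ge0 .
  \label{eq:solve}
\end{equation}

To bound $\mathcal E$, let $a=\lambda/(\lambda+y)$ and $b=\sigma/(\lambda+y)$. Then
$a+\bar\sigma b=1$ and $\sigma a=\lambda b$. Consequently
\[
  \Op(a)-\lambda G=\lambda G\,\Op(\bar\sigma\#b-\bar\sigma b)+GH^*\Op(\sigma\#a-\sigma a).
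\]
Both $a$ and $\sqrt\lambda\,b$ are fixed functions of $\sigma/\sqrt\lambda$ with finite
$\|\cdot\|_*$. We apply Lemma~\ref{lem:product} to $\sigma$, and to $\bar\sigma$, which is the
Rayleigh symbol with reflected paths. With $\|\lambda G\|\le1$, $\|GH^*\|\le\lambda^{-1/2}$
and \eqref{eq:l2} this gives
\[
  \E\|(\Op(a)-\lambda G)u\|^2\le Ks^2/\lambda
\]
for every unit Schwartz function $u$. The same bound holds for $\tilde G$.

Further, $U_z^*\Op(a)U_z=\Op(a(\cdot+z))$, and $a$ is a $\lambda^{-1/2}$--Lipschitz function
of $\sigma$. So \eqref{eq:incr} gives $\sum c_p\E|a(z_p)-a(0)|^2\le2s^2/\lambda$. By the
triangle inequality,
\[
  \mathcal E(\lambda)\le Ks^2/\lambda^3 .
\]
This settles the case $s=0$. If $s>0$ we need a better bound for $\lambda\le s$. Since
$0\le h\le1/\lambda$, \eqref{eq:sd} gives $\mathcal E\le\T(G^2)\le1/\lambda+\mathcal E$. The
function $\lambda^2\T(G^2)$ is increasing, and at $\lambda=s$ it is at most
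$s+s^2\mathcal E(s)\le Ks$. Hence $\mathcal E\le Ks/\lambda^2$ for $\lambda\le s$. Combining
the two ranges and using \eqref{eq:solve},
\[
  \mathcal E(\lambda)\le\frac{Ks^2}{\lambda^2(\lambda+s)},\qquad
  I_0-I\le\int_{1/\rho}^\infty\frac{Ks^2\,d\lambda}{\lambda(\lambda+s)}
  =Ks\log(1+\rho s).\qedhere
\]
\end{proof}

\section{Conclusion}
For stationary analytic transfer functions which satisfy (A1), (A2) and have nondegenerate
zeros, the time--frequency formulas hold in the underspread high--SNR limit exactly when
$\Delta\log\rho\to0$. Their leading error is carried by the zeros, and for water--filling we
have identified it when $\rho\Delta$ is bounded below. For Rayleigh fading the white--input
error is $O(s\log(1+\rho s))$, uniformly over all scattering functions with finite second
moments. It is small at ordinary parameters: for $s=10^{-3}$ at $60$~dB the leading term is
about $0.003$ nats per degree of freedom. When $\Delta\log\rho$ has a positive limit we have
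shown that the error does not vanish, but we have not determined its value.

\end{document}
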